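\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\init}{\mathit{init}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\scope}{\mathit{scope}}
\newcommand{\ins}{\mathit{in}}
\newcommand{\TREE}{\mathrm{TREE}}
\newcommand{\GAP}{\mathrm{GAP}}

\title{Optimality of Symbolic Backward Reachability for\\
Monadic Multiset Rewriting with Ordered Names and Broadcast}
\author{Claude}
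\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study safety verification for monadic constrained multiset rewriting with broadcast, a model of unboundedly many threads that store one name each. We consider all linearly ordered constraint systems of bounded arity that are closed under Boolean operations and variable elimination and have an elementary satisfiability test.

For each such system we prove that symbolic backward reachability is optimal in the following sense. If any algorithm decides safety in time $t(n)$, then the backward search stabilizes within $t(q(n))+q(n)$ iterations, for some polynomial $q$. If moreover configurations are well quasi-ordered and names can be grouped into scopes, then the generic upper bound given by the length of controlled bad sequences is tight. The proofs use no ordinal notations.

As an application we consider threads with broadcast and hierarchical names. Safety is decidable and at least as hard as Friedman's $\TREE$ function. When names also carry privilege levels, it is complete for the complexity class of Kruskal's theorem with the gap condition.
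\end{abstract}

\section{Introduction}

\citet{Del06} verifies multithreaded programs with name generation, name mobility and unbounded control by translating them into MSR($\C$), a language of multiset rewriting rules over a constraint system $\C$. Names become elements of an ordered domain, and safety is checked by symbolic backward reachability (SBR). For order constraints the procedure terminates on \emph{monadic} specifications, in which each thread stores at most one name. This is an instance of the theory of well-structured transition systems \citep{ACJT96,FS01}, where termination follows from a well quasi-ordering (wqo) of the configurations.

\paragraph{The Problem}
Both the language and the procedure are parametric in $\C$. This raises three questions. Can safety be decidable for a constraint system on which SBR diverges? When SBR terminates, can another algorithm be substantially faster? How large is the cost? On the last point, \citet{Del06} remarks that methods of this kind are not primitive recursive.

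\paragraph{Complexity of Well-structured Systems}
A wqo gives an upper bound at once: the number of iterations is at most the length of a longest bad sequence of slowly growing configurations. This bound can be far from the truth. It is Ackermannian for Petri nets, where the search needs only doubly exponentially many iterations \citep{BG11}. It is also too large for Petri nets with pure fresh names \citep{LS16}.

Matching lower bounds have been proved for one model at a time. One chooses a system of ordinal notations, encodes it in a way that tolerates losses, and programs Hardy computations and their inverses. This has been done for lossy channels \citep{CS08}, ordered data \citep{HSS12}, priority channels \citep{HSS14} and nested counters \citep{BS26}. The highest completeness results for coverability that we know in the literature are at the level $\mathbf F_{\varepsilon_0}$ of the hierarchy of \citet{Sch16}.

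\paragraph{Our Contribution}
We give lower bounds that are themselves parametric in $\C$. They concern monadic MSR($\C$) with broadcast, over the ordered constraint systems that we call \emph{admissible} (Definition~\ref{def:adm}).
\begin{enumerate}
\item If safety is decidable, then SBR always terminates. Its running time is bounded by that of any other algorithm, up to a polynomial change of the input size and an elementary overhead (Theorem~\ref{thm:opt}).
\item If $\C$ is also well quasi-ordered and has \emph{scopes}, then the worst-case number of iterations equals the length function of bad sequences, up to a polynomial change of the argument. Safety is complete for the corresponding class (Theorem~\ref{thm:tight}).
\item For hierarchical names, compared by prefixes and lexicographic order, safety is decidable and $\TREE$-hard. With privilege levels it is complete for the class of Friedman's gap condition (Theorem~\ref{thm:names}). Neither problem is in $\mathbf F_{\varepsilon_0}$.
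\end{enumerate}
The constructions need only a weak form of broadcast, which kills all threads at a given location. Without any broadcast we obtain a weaker result, which bounds the length of shortest counterexamples.

The main tool is Lemma~\ref{lem:gen}. A monotone system cannot inspect a whole configuration reliably, because threads may be lost unnoticed. We let it test all subconfigurations, in the order of a counter that losses can only set back. Whichever threads survive to the end, one of the tests was run on exactly those threads, and that test was free of errors.

\paragraph{Plan of the Paper}
Section~\ref{sec:msr} defines the language and the backward search. Section~\ref{sec:enc} compiles Turing machines into rewriting rules. Section~\ref{sec:opt} proves the two general theorems, and Section~\ref{sec:names} applies them to hierarchical names. Section~\ref{sec:concl} discusses limitations and related work.

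\section{Monadic MSR($\C$) with Broadcast}\label{sec:msr}

\paragraph{Terminology}
We write $\oplus$ and $\subseteq$ for union and inclusion of multisets. Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. A bound is \emph{elementary} if it is at most some $\exp_h$. For a nondecreasing function $f$, let $[f]$ be the class of problems decidable in time $\exp_h(n+f(\exp_h(n)))$ for some $h$. Hardness for $[f]$ refers to many-one reductions computable in elementary time.

A \emph{constraint system} is a structure $\C=(\mathbb D,<,R_1,R_2,\ldots)$. Here $\mathbb D$ is a countably infinite set of names, $<$ is a linear order, and the relations $R_i$, finite or infinite in number, have bounded arity. A \emph{constraint} is a quantifier-free formula over $=$, $<$ and the $R_i$, with indices written in unary. Let $\C_k$ be obtained from $\C$ by dropping all $R_i$ with $i>k$.

\begin{definition}\label{def:adm}
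A constraint system $\C$ is \emph{admissible} if
\begin{itemize}
\item every $\C_k$ is homogeneous, that is, every isomorphism between finite substructures of $\C_k$ extends to an automorphism; and
\item satisfiability of constraints is decidable in elementary time.
\end{itemize}
\end{definition}

The first condition is equivalent to closure of the constraints of $\C_k$ under elimination of existential variables. The system $(\mathbb Q,<)$, used for the monadic fragment in \citet{Del06}, is admissible. In Sections~\ref{sec:msr}--\ref{sec:opt} we fix an admissible $\C$.

\begin{definition}
A \emph{specification} $S$ consists of finitely many nullary and unary predicates, including the nullary predicates $\init$ and $\bad$, and finitely many rules
\[
\mathcal A\longrightarrow\mathcal B\;:\;\varphi\;;\;\beta .
\]
Here $\mathcal A$ and $\mathcal B$ are multisets of atoms $p$ or $p(x)$, and $\varphi$ is a constraint. The \emph{broadcast} $\beta$ is an arity-preserving map on predicates. If every $\beta$ is the identity, then $S$ is \emph{broadcast-free}.
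\end{definition}

The size $|S|$ is the length of the description of $S$. If $|S|\le n$, then $S$ has at most $n$ predicates, mentions only relations of $\C_n$, and consumes at most $n$ atoms in each rule.

\subsection{Operational Semantics}

A \emph{configuration} is a finite multiset $\M$ of ground atoms, and $|\M|$ is the number of its atoms. An atom $p(v)$ stands for a thread at location $p$ that holds the name $v$. For every rule, every solution $\sigma$ of its constraint and every configuration $\N$, there is a step
\[
\sigma(\mathcal A)\oplus\N\;\Rightarrow\;\sigma(\mathcal B)\oplus\beta(\N),
\]
where $\beta$ changes the predicate of each atom and keeps its name.

Let $\dist_S(\M)\in\mathbb N\cup\{\infty\}$ be the least length of a run from $\M$ to a configuration that contains $\bad$. We call $S$ \emph{safe} if $\dist_S(\init)=\infty$. The \emph{safety problem} for $\C$ asks whether a given $S$ is safe. A set of violations described by a multiset of atoms and a constraint is handled by one more rule that produces $\bad$.

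We write $\M\sqsubseteq_k\N$, and say that $\M$ \emph{embeds} into $\N$, if $g(\M)\subseteq\N$ for some isomorphism $g$ between finite substructures of $\C_k$. A \emph{$k$-pattern} is a configuration up to such isomorphisms. It is described by its atoms together with all literals of $\C_k$ that hold between its names. By admissibility, the patterns of a given size over given predicates can be listed in elementary time.

\begin{lemma}\label{lem:basic}
Let $|S|\le n$.
\begin{enumerate}
\item[(a)] If $\M\sqsubseteq_n\N$, then $\dist_S(\N)\le\dist_S(\M)$.
\item[(b)] If $\dist_S(\M)=i<\infty$, then some $\M'\subseteq\M$ with $|\M'|\le ni+1$ has distance $i$.
\item[(c)] Whether $\dist_S(\M)\le i$ can be decided from $S$ and the $n$-pattern of $\M$ in time elementary in $n+i+|\M|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The embedding extends to an automorphism of $\C_n$, which maps runs to runs. Additional atoms never disable a rule.

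(b) Follow the individual atoms of $\M$ along a shortest run. Keep those that are consumed, and the one, if any, that becomes the final $\bad$ atom. The run is still possible. By (a) there is no shorter one.

(c) Try all sequences of at most $i$ rules and all choices of the atoms that they consume. Each choice determines the predicates of all atoms and leaves one satisfiability test.
\end{proof}

\subsection{Symbolic Backward Reachability}

The $i$-th iterate of SBR denotes the set $\{\M:\dist_S(\M)\le i\}$. We use an exact entailment test, so the procedure stops when two consecutive iterates denote the same set. The finite values of $\dist_S$ form an initial segment of $\mathbb N$. Hence the iterates stabilize at
\[
\dep(S)=\sup\{\dist_S(\M):\dist_S(\M)<\infty\}.
\]
By Lemma~\ref{lem:basic}, the $i$-th iterate can be represented by its $n$-patterns of size at most $ni+1$, and entailment can be tested by embeddings. This implementation runs in time elementary in $|S|+\dep(S)$.

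\begin{definition}
Let $K(n)$ be the supremum of $\dep(S)$ over all $S$ with $|S|\le n$.

Let $L(n)$ be the supremum of the lengths of \emph{controlled bad sequences}. These are the sequences $\M_1,\ldots,\M_N$ of configurations over $n$ unary predicates such that $|\M_i|\le ni$ for all $i$, and $\M_i\not\sqsubseteq_n\M_j$ for all $i<j$.
\end{definition}

Both functions are nondecreasing. We call $\C$ \emph{well quasi-ordered} if every $\sqsubseteq_k$ is a wqo on the configurations over any finite set of unary predicates. In that case $L(n)$ is finite by K\"onig's lemma. The standard upper bound takes the following form.

\begin{proposition}\label{prop:upper}
$K(n)\le L(n)$.
\end{proposition}

\begin{proof}
Let $|S|\le n$. For each finite distance $i-1$, choose a configuration $\M_i$ of that distance with at most $ni$ atoms. By Lemma~\ref{lem:basic}(a), none embeds into a later one. Now give each nullary atom an arbitrary name as argument. This creates no new embeddings.
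\end{proof}

\section{From Turing Machines to MSR($\C$)}\label{sec:enc}

\subsection{Preliminaries on Modules}

We describe specifications as nondeterministic sequential programs, with one nullary atom as program counter. A \emph{module} is a program fragment with an entry and an exit. An \emph{execution} of a module is a run from its entry to its exit.

An \emph{area} is a set of predicates, and its \emph{content} is the multiset of atoms with these predicates. We identify the contents of renamed copies of an area. A \emph{counter} is a nullary predicate, whose value is the number of its atoms, or tokens. We use two operations.
\begin{itemize}
\item To \emph{kill} $X$, broadcast its predicates to sink predicates that no rule reads.
\item To \emph{move} $X$ to a copy $Y$, transfer atoms one at a time, any number of times, and then kill $X$. A move can transfer everything, but it can also lose atoms.
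\end{itemize}
Every module kills its private predicates at its exit, so they are empty at each entry.

A move between counters that produces two tokens for each token consumed doubles a value \emph{weakly}: the result can be the correct one and is never larger. Weak halving is similar. To compute $2^a$ weakly, set $b$ to $1$, repeat ``decrement $a$ and double $b$'' any number of times, and kill $a$. For the inverse, repeat ``halve $b$ and increment $a$'' any number of times, then decrement $b$ once and kill it.

By composition, for $f(p)=\exp_h(p+c)$ we obtain two modules with $O(h+c)$ instructions. The first turns $p$ into a value at most $f(p)$, and can produce $f(p)$. The second turns $b$ only into values $p$ with $f(p)\le b$, and can turn $f(p)$ into $p$.

\begin{definition}
A \emph{verifier} is a fixed nondeterministic Turing machine $V$ with two inputs.
\begin{itemize}
\item The \emph{parameter} is a string $w$. It contains a list of areas, a number $k$ in unary, and possibly other data.
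\item The \emph{argument} is either a number $p$ or a $k$-pattern with $p$ atoms.
\end{itemize}
All computations of $V$ take time elementary in $|w|+p$. A computation may issue \emph{demands} $(Q,X)$, where $Q$ is a $k$-pattern and $X$ is an area. It receives no answer to them. A computation is \emph{successful} in a configuration if it accepts and, for each of its demands $(Q,X)$, the pattern $Q$ embeds into the content of $X$.
\end{definition}

\subsection{Checked Computations}

The first construction adds demands to the budget technique for lossy counter machines \citep{Sch10}.

\begin{lemma}\label{lem:check}
Let $V$ be a verifier with a numeric argument, and let $a$ be a counter outside its areas. From $w$ one can construct in polynomial time a module $\mathsf{Check}$ with the following properties when it is entered with $a=p$.
\begin{enumerate}
\item[(a)] Every execution ends with $a\le p$, and the contents of the areas can only shrink. If it ends with $a=p$, then $V$ has a computation on $p$ that is successful in the entry configuration.
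\item[(b)] If $V$ has such a computation, then some execution ends with $a=p$ and with the areas unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
We first implement $V$ with reliable counters and then remove the zero tests.

\emph{Demands.} Let $(Q,X)$ be a demand in which $Q$ has $s$ distinct names. Create $s$ atoms $\mathit{mark}(v)$ with arbitrary names. A \emph{sweep} relabels exactly $s$ markers, one at a time. Each must have a larger name than the previous one, which is kept in a private atom. The sweep then relabels these $s$ markers back. A completed sweep shows that the markers have distinct names $v_1<\cdots<v_s$, and it visits them in this order. The program can therefore copy $v_j$, for any $j$ of its choice, into one of a constant number of register atoms.

For each $i\le k$ and each tuple of indices, load the registers and fire a rule with constraint $R_i$ or $\neg R_i$, as prescribed by $Q$. Next, for each atom of $Q$, counted with multiplicity, transfer the corresponding atom from $X$ to a private copy of $X$. A register specifies its name. Finally transfer $|Q|$ atoms back, and kill the markers and registers. With reliable counting, this routine can be completed if and only if $Q$ embeds into the content of $X$, and it then leaves $X$ unchanged.

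\emph{Counter program.} Simulate $V$, together with the control of this routine, by a counter program with zero tests \citep{Min67}. The program loads $w$ with $O(|w|)$ instructions. It selects among the polynomially many rules above by a chain of tests. The rest of it is fixed. It receives $p$ in a counter $c_1$. We arrange that on acceptance $c_1$ holds $p$ again and all its other counters are zero. For a constant $h$, the sum of its counters never exceeds $f(p)=\exp_h(p+|w|)$.

\emph{Budget.} The module has three phases.
\begin{enumerate}
\item Move $a$ simultaneously into $c_1$ and into a second counter, so that both receive some $p_0\le p$. From the second, weakly compute a budget $b\le f(p_0)$.
\item Run the counter program until it accepts. Each increment takes a token from $b$, and each decrement returns one. The zero branch of a test kills the tested counter.
\item From $b$, weakly compute a value $a'$ with $f(a')\le b$. Any number of times, remove one token from both $a'$ and $c_1$ and add one to $a$.
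\end{enumerate}
Let $\Sigma$ be the sum of $b$ and the counters of the program. In phase 2 it never increases, and it decreases whenever a zero branch is taken wrongly. If the module ends with $a=p'$, then
\[
p'+f(p')\;\le\;\Sigma_{\mathrm{end}}\;\le\;\Sigma_{\mathrm{start}}\;\le\;p_0+f(p_0)\;\le\;p+f(p).
\]
Hence $p'\le p$. If $p'=p$, then $p_0=p$ and every zero test was correct, so phase 2 followed a successful computation. Even in a faulty execution, atoms of an area only go to its private copy and back. This proves (a). For (b), follow the successful computation and lose nothing.
\end{proof}

\subsection{Generation of Configurations}

Lemma~\ref{lem:check} guarantees nothing about an execution that loses a token. So it is not enough to guess a configuration and check it once: after a single loss, the remaining atoms could form any pattern. The next lemma gives a guarantee for \emph{every} execution.

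Let $V$ be a verifier whose arguments are patterns over an area $Y$ and whose demands concern a disjoint area $X$. For a fixed parameter, write $\M\vdash\N$ if $V$ has a computation on the pattern of $\N$ that is successful when $X$ has content $\M$. This relation is preserved when $\M$ grows.

\begin{lemma}\label{lem:gen}
From $w$ one can construct in polynomial time a module $\mathsf{Gen}$ with the following properties when it is entered with content $\M$ in $X$ and with $Y$ empty.
\begin{enumerate}
\item[(a)] If an execution ends with content $\N$ in $Y$, then $\M\vdash\N$.
\item[(b)] If $\M\vdash\N'$ for every $\N'\subseteq\N$, then some execution ends with content $\N$ in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y'$, $Z$ and $Z'$ be private copies of $Y$. We use the name of an area also for its content. Order the ground atoms linearly: nullary atoms come first, ordered by predicate, and unary atoms follow, ordered by name and then by predicate. Rules can compare two atoms in this order.

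For distinct multisets, write $\N_1\lhd\N_2$ if the greatest atom whose multiplicities differ occurs more often in $\N_2$. This is a linear order that extends strict inclusion.

\emph{Test.} This routine moves $Y$ to $Y'$ and counts the transferred atoms in a counter $a$. It then calls $\mathsf{Check}$ for the following verifier: on argument $p$, guess a pattern $P$ with $p$ atoms, demand $(P,Y')$, and run $V$ on $P$. Finally it moves $Y'$ back to $Y$, paying one token of $a$ for each atom, and kills $a$.

A test can only shrink $X$ and $Y$. Suppose that it leaves $Y$ unchanged. Then $\mathsf{Check}$ was entered and left with $a=|Y|$. By Lemma~\ref{lem:check}(a), some pattern $P$ with $|Y|$ atoms embeds into $Y$, and $V$ succeeds on $P$. So $P$ is the pattern of $Y$, and $\M\vdash Y$. Conversely, if $X=\M$ and $\M\vdash Y$, then the test can be run without loss.

\emph{Advance.} This routine removes an atom $\pi$ from $Z$ and keeps it as a pivot. Any number of times, it then does one of the following:
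\begin{itemize}
\item transfer an atom smaller than $\pi$ from $Y$ to $Z'$;
\item transfer an atom not smaller than $\pi$ from $Y$ to $Y'$, or from $Z$ to $Z'$.
\end{itemize}
Finally it kills $Y$ and $Z$, adds $\pi$ to $Y'$, and moves $Y'$ to $Y$ and $Z'$ to $Z$. Note that all atoms of $Z$ smaller than $\pi$ are lost.

\emph{The module.} Fill $Z$ with arbitrary atoms and run Test. Repeat ``Advance, then Test'' any number of times. Then kill $Z$ and exit.

For (b), fill $Z$ with $\N$, and always take the least atom of $Z$ as pivot. Nothing needs to be lost, and every test is applied to a submultiset of $\N$. Each Advance strictly increases $Y$ with respect to $\lhd$. Eventually $Z$ is empty and $Y=\N$.

For (a), fix an execution that ends with $Y=\N$. The multiset $Y\oplus Z$ only shrinks from one routine to the next, so it contains $\N$ after each routine. We claim that
\begin{equation}\label{eq:noskip}
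\text{if $Y\lhd\N$ before an Advance, then $Y\unlhd\N$ after it.}
\end{equation}
Let $\gamma$ be the greatest atom on which $Y$ and $\N$ differ before the Advance. Then $Y$ has fewer copies of $\gamma$ than $\N$. If $\pi>\gamma$, all copies of $\gamma$ in $Z$ would be lost, and too few would remain to form $\N$. Hence $\pi\le\gamma$.

The new content of $Y$ is included in the multiset $Y^*$ that consists of $\pi$ and the old atoms of $Y$ not smaller than $\pi$. Above $\gamma$, the multisets $Y^*$ and $\N$ agree. If $\pi<\gamma$, then $Y^*$ still has too few copies of $\gamma$, so $Y^*\lhd\N$. If $\pi=\gamma$, then $Y^*\subseteq\N$. This proves \eqref{eq:noskip}.

Now consider the first test that ends with $Y\unrhd\N$. There is one, since the last test ends with $Y=\N$. It starts with $Y\unlhd\N$, either by \eqref{eq:noskip} or because $Y$ is initially empty. A test can only shrink $Y$, so this test starts and ends with $Y=\N$. Therefore $\M\vdash\N$.
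\end{proof}

\section{Optimality of Backward Reachability}\label{sec:opt}

We first show that any long backward search, even for a safe specification, can be used to run a long computation.

\begin{proposition}\label{prop:sim}
Fix $h$. From a specification $S$ and a deterministic multitape Turing machine $T$ without input, one can construct in polynomial time a specification $S'$ with the following property: $S'$ is unsafe if and only if $T$ accepts within $\exp_h(m+|T|)$ steps for some integer $m\le\dep(S)$.

If $S$ is broadcast-free, one can also construct in polynomial time a broadcast-free $S''$ that is unsafe if and only if $S$ is unsafe and $T$ accepts within $\exp_h(\dist_S(\init)+|T|)$ steps.
\end{proposition}

\begin{proof}
Let $Y$ consist of a copy of the predicates of $S$ and a counter $\tick$. The specification $S'$ has three stages.
\begin{enumerate}
\item Run $\mathsf{Gen}$ with $k=|S|$. The verifier makes no demands. It accepts a configuration $\M$ of $S$ together with $m$ ticks if and only if $\dist_S(\M)\ge m$. By Lemma~\ref{lem:basic}(c) this takes elementary time.
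\item Run $\mathsf{Check}$ on the counter $\tick$. The verifier accepts $m$ if and only if $T$ accepts within $\exp_h(m+|T|)$ steps.
\item Run $S$ from $\M$, consuming one tick in each step. Produce $\bad$ when the copy of $\bad$ is present.
\end{enumerate}
Consider a run of $S'$ to $\bad$. By Lemma~\ref{lem:gen}(a), stage 1 ends with $\M$ and $m$ such that $\dist_S(\M)\ge m$. Stage 2 leaves $m'\le m$ ticks. Stage 3 shows that $\dist_S(\M)\le m'$. Thus $m'=m=\dist_S(\M)\le\dep(S)$. By Lemma~\ref{lem:check}(a), $T$ accepts within the stated time.

Conversely, let $m\le\dep(S)$ be as in the statement, and choose $\M$ of distance exactly $m$. Removing atoms cannot decrease the distance or increase the number of ticks. So Lemma~\ref{lem:gen}(b) applies, and stage 1 can produce $\M$ with $m$ ticks. Stage 2 can keep all ticks, and stage 3 can reach $\bad$.

For $S''$, let stage 1 produce only ticks, and let its verifier accept $m$ if and only if $\dist_S(\init)\ge m$. Start stage 3 from $\init$. The same argument proves the stated equivalence. No demand now involves a name, so markers and registers can be omitted, and only nullary predicates are killed.

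These kills can be simulated by fresh names, as in \citet{RF11}. Represent the tokens of such a predicate $p$ by atoms $p(v)$, where $v$ is the name held by a new atom $\mathit{now}_p(v)$. The initial name is arbitrary. To kill $p$, replace the name in $\mathit{now}_p$ by a larger one. Old tokens can never be used again. Every finite run can be reproduced, because $\mathbb D$ has arbitrarily long increasing chains.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $\C$ be admissible, and let $t$ be nondecreasing.
\begin{enumerate}
\item[(a)] If some algorithm decides safety for $\C$ in time $t(n)$, then there is a polynomial $q$ such that
\[
K(n)\le t(q(n))+q(n)\qquad\text{for all } n.
\]
In particular, safety is decidable if and only if SBR terminates on all specifications.
\item[(b)] If safety is decidable, then it is $[K]$-complete.
\item[(c)] If some algorithm decides safety of broadcast-free specifications in time $t(n)$, then there is a polynomial $q$ such that every unsafe broadcast-free $S$ of size $n$ satisfies $\dist_S(\init)\le t(q(n))+q(n)$.
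\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $A$ be the algorithm. For a machine $W$, let $T_{W,S}$ be the machine that writes the pair $(W,S)$ on its tape and runs $W$. Define a machine $U$ as follows. On input $(W,S)$, it constructs $S'$ from $S$ and $T_{W,S}$ by Proposition~\ref{prop:sim}, with $h=0$. It runs $A$ on $S'$ and accepts if and only if $S'$ is safe.

Let $|S|\le n$ and $T=T_{U,S}$. For a polynomial $q$ independent of $S$, the machine $T$ halts within $\tau=t(q(n))+q(n)$ steps. It accepts if and only if the specification $S'$ built from $S$ and $T$ is safe. If $\dep(S)\ge\tau$, then Proposition~\ref{prop:sim} says that $T$ accepts if and only if $S'$ is unsafe. This is a contradiction, so $\dep(S)<\tau$.

(b) SBR shows membership. For hardness, take a problem decidable in time $\exp_d(n+K(\exp_d(n)))$ and an input of length $n$. Let $S$ be the union of all specifications $S_j$ of size at most $\exp_d(n)$, with all predicates except $\bad$ renamed apart. Let every rule of $S_j$ require and preserve a new nullary atom $\mathit{on}_j$. Then $\dist_S(\M\oplus\mathit{on}_j)=\dist_{S_j}(\M)$ for each configuration $\M$ of $S_j$. Hence $\dep(S)\ge K(\exp_d(n))$.

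Let $T$ run the decision procedure on the given input. For a sufficiently large constant $h$, the specification $S'$ of Proposition~\ref{prop:sim} is unsafe exactly when $T$ accepts. The construction is elementary, and $[K]$ is closed under complement.

(c) Repeat the proof of (a) with $S''$ in place of $S'$.
\end{proof}

\subsection{Constraint Systems with Scopes}

Theorem~\ref{thm:opt} identifies the complexity of safety with the growth of $K$. We now determine $K$ for constraint systems in which several configurations can be stored side by side.

\begin{definition}
$\C$ \emph{has scopes} if there is a constraint $\ins(x,z)$ with the following property. For all finite $A_1,\ldots,A_s\subseteq\mathbb D$, there are names $z_1,\ldots,z_s$ and isomorphic copies $A_i'$ of the $A_i$ such that, for $v\in A_i'$, the constraint $\ins(v,z_j)$ holds if and only if $i=j$.
\end{definition}

\begin{theorem}\label{thm:tight}
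Let $\C$ be admissible and well quasi-ordered, and suppose that it has scopes. Then one can construct, in time polynomial in $n$, an unsafe specification $S_n$ with $\dist_{S_n}(\init)\ge L(n)$. Consequently, for some polynomial $q$,
\[
K(n)\le L(n)\le K(q(n)),
\]
and safety for $\C$ is $[L]$-complete.
\end{theorem}

\begin{proof}
The consequences follow from Proposition~\ref{prop:upper} and Theorem~\ref{thm:opt}. To construct $S_n$, we may assume that $\ins$ uses only relations of $\C_n$. We replace bad sequences by one canonical chain that is at least as long. We then force $S_n$ to pay one token for each element of the chain.

\emph{An order on sets of patterns.} Consider the $n$-patterns over unary predicates $p_1,\ldots,p_n,\star$. List them by increasing size. Among patterns of size one, put those with predicate $\star$ first. Break the remaining ties by comparing descriptions. For distinct sets $E,F$ of patterns, write $E\prec F$ if the first pattern in their symmetric difference belongs to $F$. This is a linear order that extends strict inclusion.

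A \emph{down-set} is a set of patterns that is downward closed under embedding. There is no infinite chain $E_0\succ E_1\succ\cdots$ of down-sets. Indeed, along such a chain the intersection with each finite initial part of the list would eventually be constant. The pointwise limit $E$ would be a down-set with $E\preceq E_{i+1}\prec E_i$ for all $i$. By the wqo property, the complement of $E$ has finitely many minimal elements. For large $i$, the set $E_i$ contains none of them. Then $E_i\subseteq E$, a contradiction.

\emph{The canonical chain.} For a finite down-set $F$, let $\|F\|$ be the largest size of a member, with $\|\emptyset\|=0$. Let $G_0$ consist of the empty pattern and the last one-atom pattern with predicate $\star$. A down-set $E$ satisfies $E\prec G_0$ if and only if $\star$ does not occur in it.

As long as $G_m\neq\emptyset$, let $G_{m+1}$ be the $\prec$-greatest down-set $F$ with
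\[
F\prec G_m\qquad\text{and}\qquad\|F\|\le n(m+1).
\]
There are finitely many candidates, and $\emptyset$ is one of them. The chain ends with $G_\Lambda=\emptyset$ for some $\Lambda$.

We claim that $\Lambda\ge L(n)$. Let $\M_1,\ldots,\M_N$ be a controlled bad sequence over $p_1,\ldots,p_n$. Let $B_i$ be the down-set of $\star$-free patterns of size at most $ni$ into which none of $\M_1,\ldots,\M_{i-1}$ embeds. The pattern of $\M_i$ lies in $B_i\setminus B_{i+1}$, and every member of $B_{i+1}\setminus B_i$ has size greater than $ni$. Hence $B_{i+1}\prec B_i$. Also $B_1\prec G_0$. By induction, $G_i$ is defined and $\emptyset\ne B_i\preceq G_i$ for $1\le i\le N$. This proves the claim.

\emph{States.} We use areas with the predicates $p_1,\ldots,p_n,\star$, a unary predicate $\scope$, and a counter $\tick$. The \emph{interior} of an atom $\scope(z)$ consists of the atoms $p_i(v)$ and $\star(v)$ with $\ins(v,z)$. The \emph{state} of a content $\M$ is the pair $(E,\ell)$, where $E$ is the down-set of patterns that embed into some interior, and $\ell$ is the number of ticks.

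The state depends only on the $n$-pattern of $\M$. Removing atoms can only shrink its two components. Since $\C$ has scopes, every pair of a finite down-set and a number is a state.

Write $(E,\ell)\leadsto(D,m)$ if $m<\ell$ and
\[
\text{every down-set $F\prec D$ with $\|F\|\le n(m+1)$ satisfies $F\preceq E$.}
\]
This relation remains true when $D$ and $m$ shrink. By the definition of the chain, $(G_{m+1},m+1)\leadsto(G_m,m)$ for all $m<\Lambda$.

\emph{A verifier for $\leadsto$.} Suppose that area $X$ has state $(E,\ell)$. A verifier can demand that $Q\in E$: it guesses and demands a pattern made of one scope atom and a copy of $Q$ in its interior.

Given an argument, our verifier computes its state $(D,m)$ and demands $m+1$ ticks. For every down-set $F\prec D$ with $\|F\|\le n(m+1)$, it then does one of the following:
\begin{itemize}
\item it demands that all members of $F$ belong to $E$; or
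\item it guesses $Q\notin F$ with $|Q|\le\|F\|+1$, and demands that $Q$ and all members of $F$ listed before $Q$ belong to $E$.
\end{itemize}
Either set of demands implies $F\preceq E$. Conversely, if $F=E$, then the first choice succeeds. If $F\prec E$, let $Q\in E\setminus F$ be the first difference. Every proper subpattern of $Q$ is listed earlier and lies in $E$, so it lies in $F$. Hence $|Q|\le\|F\|+1$, and the second choice succeeds.

The number $m$ is at most the size of the argument, so the verifier runs in elementary time. We have shown that $\M\vdash\N$ holds exactly when the states of $\M$ and $\N$ are related by $\leadsto$. This relation is preserved when $\N$ shrinks. By Lemma~\ref{lem:gen}, the possible outputs of $\mathsf{Gen}$ on $\M$ are therefore exactly these $\N$.

\emph{The specification.} $S_n$ first creates any number of ticks in $X$, one per step. It then repeats the following loop: run $\mathsf{Gen}$, kill $X$, and move $Y$ to $X$. At the head of the loop it may produce $\bad$, provided that $X$ contains atoms $\scope(z)$ and $\star(v)$ with $\ins(v,z)$.

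If it creates $\Lambda$ ticks, it can pass through the states $(G_\Lambda,\Lambda),\ldots,(G_0,0)$ and produce $\bad$. So $S_n$ is unsafe.

Call a state $(E,\ell)$ \emph{low} if $\ell<\Lambda$ and $E\prec G_\ell$. Since the chain descends, a low state stays low when atoms are lost. Suppose that $(E,\ell)$ is low and $(E,\ell)\leadsto(D,m)$. If $D\succeq G_m$, then taking $F=G_{m+1}$ gives
\[
G_{m+1}\preceq E\prec G_\ell\preceq G_{m+1},
\]
which is impossible. So $(D,m)$ is low as well.

A run that creates fewer than $\Lambda$ ticks enters the loop in a low state. Its state at the head of the loop is then always low. A low state $(E,\ell)$ has $E\prec G_0$, so no interior contains $\star$, and $\bad$ cannot be produced. Hence every run to $\bad$ has at least $\Lambda\ge L(n)$ steps.
\end{proof}

\section{Verification of Programs with Hierarchical Names}\label{sec:names}

Names are often derived from other names. Examples are process identifiers in a spawn tree, nested transactions and delegated capabilities. We model such names as follows.

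A \emph{letter} is a pair $(j,\ell)$ of positive integers, and $\ell$ is its \emph{level}. A \emph{hierarchical name} is a finite word of letters. One can read $x\cdot(j,\ell)$ as the $j$-th name derived from $x$, with privileges limited to level $\ell$. Names are ordered lexicographically, with prefixes first, and $x\wedge y$ denotes the longest common prefix. For $i\ge1$ let
\[
R_i(x,y,u,v)\iff u\wedge v=(x\wedge y)\cdot w\ \text{ for a word $w$ whose letters all have level at least $i$.}
\]
Call this structure $\mathcal W$. The relation $R_1$ ignores levels and only compares common prefixes.

\begin{example}
Write $x\le_i y$ for $R_i(x,x,y,y)$. The following rules describe delegation, write access for capabilities that have kept level 2, and revocation of the write lock. Trivial constraints and broadcasts are omitted.
\[
\begin{array}{l}
\init\longrightarrow \mathit{owner}(x)\mid \mathit{holder}(x)\mid \mathit{free}\\
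\mathit{holder}(x)\longrightarrow \mathit{holder}(x)\mid \mathit{holder}(y)\;:\;x\le_1 y\\
\mathit{owner}(x)\mid \mathit{holder}(y)\mid \mathit{free}\longrightarrow \mathit{owner}(x)\mid \mathit{writer}(y)\;:\;x\le_2 y\\
\mathit{owner}(x)\longrightarrow \mathit{owner}(x)\mid \mathit{free}\;;\;\mathit{writer}\mapsto \mathit{holder},\ \mathit{free}\mapsto \mathit{sink}\\
\mathit{writer}(x)\mid \mathit{writer}(y)\longrightarrow\bad
\end{array}
\]
Here safety expresses mutual exclusion of writers.
\end{example}

\paragraph{Trees of Names}
For a finite nonempty set $A$ of names, let $\tau(A)=\{x\wedge y:x,y\in A\}$. This set is closed under $\wedge$ and forms a tree under the prefix order, with fewer than $2|A|$ nodes. Order the children of each node by $<$ and mark the elements of $A$. Give each edge the least level of the letters along it.

Every unmarked node has at least two children. Conversely, every finite ordered tree with marks and edge levels that has this property arises in this way. The level of a path is the least level of its edges. We use the following description of embeddings.

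\begin{quote}
$(*)$ A map $g:A\to B$ is an embedding for $<,R_1,\ldots,R_k$ if and only if it extends to an injection $\tau(A)\to\tau(B)$ that preserves meets and the left-to-right order and sends each edge to a path of the same level. Here levels above $k$ count as $k$.
\end{quote}

Indeed, $R_1$ ensures that $x\wedge y\mapsto g(x)\wedge g(y)$ is a well-defined isomorphism of trees onto $\tau(g(A))$. The order of two siblings is that of their marked descendants, and $R_2,\ldots,R_k$ determine the levels. The converse follows from the definition of the relations.

\begin{proposition}\label{prop:H}
There is an admissible constraint system $\Hi$ with the same finite substructures as $\mathcal W$. Both $\Hi$ and its reduct $\Hi_1$ have scopes.
\end{proposition}

\begin{proof}
Let $\ins(x,z)$ be $R_1(z,z,x,x)$. Given $A_1,\ldots,A_s$, take the one-letter names $z_j=(j,1)$ and the copies $z_j\cdot A_j$. This gives scopes in any structure with the same finite substructures as $\mathcal W$. It also gives joint embedding.

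By Fra\"\i ss\'e's theorem \citep[Section 7.1]{Hod93}, a hereditary class of finite relational structures with countably many isomorphism types, joint embedding and amalgamation is the class of finite substructures of a countable homogeneous structure. We therefore check amalgamation, and then admissibility.

\emph{Paths.} Let $u$ and $w$ be nonempty sequences of levels with the same minimum $\mu$. We claim that some sequence can be cut into blocks whose minima form $u$, and also into blocks whose minima form $w$, with no interior cut in common.

This is clear if $|u|=|w|=1$. Otherwise, after exchanging the two sequences or reversing both, we may assume that $u=u_1u'$, where $u'$ has minimum $\mu$ and $u_1\ge w_1$. To see this, suppose first that some end entry exceeds $\mu$, and take the larger of the two entries at that end. If all end entries equal $\mu$, take a sequence of length at least two. By induction, $u'$ and $w$ have a common refinement. Prepend $u_1$ to it, as a new block for $u$ and as part of the first block for $w$.

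\emph{Amalgamation.} Let $B$ and $B'$ extend a nonempty $A$. Above each of the three trees, add a new root joined by an edge of level 1. Then $\tau(B)$ and $\tau(B')$ arise from $\tau(A)$ by replacing edges with paths of the same level, attaching subtrees, and marking nodes.

Replace each edge of $\tau(A)$ with a common refinement of its two paths. Each subdivision node keeps its mark and its subtrees, on their original sides. At each node of $\tau(A)$, merge the two ordered lists of branches, which agree on the old branches. Mark this node if it is marked in either tree. Finally delete the added root. By $(*)$, the resulting tree describes an amalgam of $B$ and $B'$ over $A$. Let $\Hi$ be the Fra\"\i ss\'e limit.

\emph{Admissibility.} Let $g:A\to A'$ be an isomorphism between nonempty finite substructures of $\Hi_k$, and let $b$ be another element. In $\tau(A\cup\{b\})$, lower all levels above $k$ to $k$. If an edge of $\tau(A')$ has level $\ell>k$, then all edges on the corresponding path now have level $k$. Raise them to $\ell$.

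The resulting tree describes an extension of $A'$ in the full signature, whose reduct is isomorphic to that of $A\cup\{b\}$. It embeds into $\Hi$ over $A'$, so $g$ extends to $b$. By back and forth, $\Hi_k$ is homogeneous. Finally, a constraint of $\Hi_k$ with $s$ variables can be tested on all trees with fewer than $2s$ nodes and levels at most $k$.
\end{proof}

A run from $\init$ to $\bad$ involves finitely many names. Safety is therefore the same problem over $\mathcal W$ and over $\Hi$, and likewise over their reducts.

\paragraph{Kruskal's Theorem and the Gap Condition}
An \emph{$n$-tree} is a finite rooted unordered tree with node labels in $\{1,\ldots,n\}$. An \emph{embedding} of $n$-trees is an injection $f$ that preserves labels and meets. It is a \emph{gap embedding} if, whenever $v$ is a child of $u$, every node strictly between $f(u)$ and $f(v)$ has a label at least that of $v$.

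Let $\TREE(n)$ be the greatest length of a sequence of $n$-trees $T_1,T_2,\ldots$ with $|T_i|\le i$ in which no tree embeds into a later one. Define $\GAP(n)$ in the same way, with gap embeddings and with $|T_i|\le ni$. We use the following results of Friedman, published by \citet{Sim85}. See \citet{Fre20} for a recent account of the gap condition.
\begin{itemize}
\item For every $n$, gap embedding is a wqo on $n$-trees. Hence both functions are finite.
\item The finite forms of Kruskal's theorem and of its gap version imply the $1$-consistency of $\mathsf{ATR}_0$ and of $\Pi^1_1\text{-}\mathsf{CA}_0$, respectively. Thus no provably total computable function of $\mathsf{ATR}_0$ bounds $\TREE$, and none of $\Pi^1_1\text{-}\mathsf{CA}_0$ bounds $\GAP$.
\end{itemize}

\begin{theorem}\label{thm:names}
Safety of monadic specifications with broadcast over $\Hi$ is decidable and $[\GAP]$-complete. Over $\Hi_1$, that is, without levels, it is decidable and $[\TREE]$-hard.
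\end{theorem}

\begin{proof}
By Theorem~\ref{thm:tight} and Proposition~\ref{prop:H}, it suffices to show that both systems are well quasi-ordered and that
\[
\TREE(n)\le L_{\Hi_1}(n),\qquad \GAP(n)\le L_{\Hi}(n)\le\GAP(5n)+1 .
\]

\emph{From trees to configurations.} Given an $n$-tree, name its root by the empty word. If a node has name $x$ and its $j$-th child, in some order, has label $\ell$, name this child $x\cdot(j,\ell)$. For each node with name $x$ and label $\ell$, take the atom $p_\ell(x)$. The configuration has as many atoms as the tree has nodes.

By $(*)$, an embedding of two such configurations under $\sqsubseteq_1$ is an embedding of the trees. Under $\sqsubseteq_n$ it is a gap embedding, because the level of each edge is the label of its child node. This proves the two lower bounds.

\emph{From configurations to trees.} Let $\M$ be a nonempty configuration over $p_1,\ldots,p_n$, with set of names $A$. We build a tree $T(\M)$ as follows.
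\begin{itemize}
\item The nodes of $\tau(A)$ are the \emph{main} nodes. The root has label 1. Every other main node is labelled by the level of its incoming edge, with levels above $n$ lowered to $n$.
\item For each occurrence of an atom $p_j(v)$, attach to $v$ a leaf with label $n+j$.
\item If $v$ has children $c_1<\cdots<c_r$ in $\tau(A)$, replace the edges to them by a path $v,s_1,\ldots,s_r$, and make $c_i$ a child of $s_i$. The new nodes $s_i$ form the \emph{spine} of $v$ and have label $2n+1$.
\end{itemize}
This is a $5n$-tree with at most $5|\M|$ nodes.

Let $f:T(\M)\to T(\N)$ be a gap embedding. It maps main nodes to main nodes. By the gap condition, no main node lies strictly between $f(v)$ and the image of an atom leaf of $v$. So the atoms at $v$ are mapped injectively to atoms at $f(v)$ with the same predicates.

For the same reason, $f$ maps the spine of $v$ into the spine of $f(v)$, say to positions $j_1<\cdots<j_r$. For $i<r$ we have $f(c_i)\wedge f(s_{i+1})=f(s_i)$. Hence $f(c_i)$ lies in the subtree of the $j_i$-th main child of $f(v)$. The node $f(c_r)$ lies in the subtree of the $j$-th main child for some $j\ge j_r$. Thus $f$ preserves the meets and the left-to-right order of the trees of names.

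Finally, every main node strictly between $f(v)$ and $f(c_i)$ lies strictly between $f(s_i)$ and $f(c_i)$. Its label is therefore at least that of $c_i$, which equals that of $f(c_i)$. So each edge is sent to a path of the same level. By $(*)$, $\M\sqsubseteq_n\N$.

Friedman's theorem now shows that $\Hi$, and hence $\Hi_1$, is well quasi-ordered. Only the last member of a bad sequence can be empty, so $L_{\Hi}(n)\le\GAP(5n)+1$.
\end{proof}

\begin{corollary}
No algorithm that decides safety over $\Hi$ is provably total in $\Pi^1_1\text{-}\mathsf{CA}_0$. No algorithm that decides safety over $\Hi_1$ is provably total in $\mathsf{ATR}_0$. Neither problem belongs to $\mathbf F_{\varepsilon_0}$.
\end{corollary}

\begin{proof}
Let $t$ be a nondecreasing time bound of an algorithm for $\Hi$. Theorems~\ref{thm:opt} and~\ref{thm:tight} and the inequalities above give $\GAP(n)\le t(q(n))+q(n)$ for a polynomial $q$. For $\Hi_1$ they give the same bound on $\TREE(n)$. The worst-case running time of a provably total algorithm is provably total. The time bounds that define $\mathbf F_{\varepsilon_0}$ are provably total in $\mathsf{ATR}_0$. All three claims now follow from Friedman's results.
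\end{proof}

\section{Conclusions and Related Work}\label{sec:concl}

For monadic multiset rewriting with broadcast over an admissible constraint system, backward search decides safety whenever any method does. No method improves on it by more than the overhead stated in Theorem~\ref{thm:opt}. For well quasi-ordered systems with scopes, finding the complexity of safety reduces to a combinatorial question about bad sequences.

Our proofs use the order to enumerate subconfigurations, and broadcast to discard the threads that a pass has missed. We do not know the complexity of safety for hierarchical names without broadcast. We also do not know whether Theorem~\ref{thm:tight} holds without scopes. In particular, it does not apply to $(\mathbb Q,<)$, for which tight bounds were proved by \citet{HSS12}.

\paragraph{Related Work}
The language and the backward procedure come from the work presented in \citet{Del06}. Broadcast was added to constrained multiset rewriting by \citet{BD02}, and similar operations occur in the data nets of \citet{LNORW08}. Homogeneous structures were proposed as data domains for Petri nets by \citet{Las16}, who conjectured that the wqo property characterizes decidability. Theorem~\ref{thm:opt} compares algorithms, and it neither assumes nor establishes that property.

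Sharp analyses of the backward algorithm are known for particular models, including vector addition systems \citep{BG11,SS24} and nets with pure names \citep{LS16}. They compare an upper bound with a separately proved lower bound. Theorem~\ref{thm:opt} does not require either bound to be known.

The closest lower bounds are those of \citet{CS08}, \citet{HSS12}, \citet{HSS14} and \citet{BS26}. The priority order of \citet{HSS14} is a gap condition on words, and the nested reset counters of \citet{BS26} are trees of bounded height. From this line of work, and from \citet{Sch10}, we take the use of a budget whose preservation certifies a computation. The relation $\leadsto$ plays the role of their inverse Hardy steps. Repeating a lossy simulation with varying amounts of space is also familiar from undecidability proofs for lossy counter machines \citep{May03}. The new ingredients here are the enumeration of subconfigurations in Lemma~\ref{lem:gen} and the use of the lexicographic order of down-sets in Theorem~\ref{thm:tight}. Together they replace the encoding of ordinals that earlier proofs design for each model.

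\end{document}
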